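# Learned versus Post-Training Update Compression: An Exponential Separation for Non-Convex Losses with Low-Rank Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBAT is built on the idea that a client should shape its compressed update against the loss, instead of compressing after training. We prove that this idea can save exponentially many bits in the worst case. Consider $L$-smooth losses on $\mathbb R^d$ with Lipschitz Hessians of rank at most $r$, on which gradient descent from the origin converges to a global minimizer within distance $R$. Suppose that $\kappa=LR^2/\varepsilon$ is large and $\log d\lesssim r\lesssim d$. With shared randomness, one learned update of $O(r\log\kappa)$ expected bits gives the server an $\varepsilon$-optimal model. If clients instead run gradient descent from broadcast models, with steps at most $1/L$, and compress afterwards, then $\Omega(\min\{d,r\kappa\})$ bits are necessary. This holds for any number of rounds, with error feedback, and even if the compressor sees all derivatives along the training trajectories. For the convex members of the class, the exponential gap disappears.

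The upper bound follows from a general coding theorem. Suppose that a smooth loss has a Lipschitz Hessian whose $j$-th eigenvalue is at most $\lambda_j$ on the relevant sublevel set. Then an update of norm at most $R$ can be sent without bias, with loss increase at most $\varepsilon$, in about $\frac12\sum_j\log_2(1+\lambda_jR^2/2\varepsilon)$ expected bits. Encoding takes expected polynomial time given Hessian access. A converse matches this expression up to its first summand and one bit.

## 1. Introduction

In federated learning (FL), clients train a shared model locally and upload their updates to a server (McMahan et al., 2017). The uplink is usually the bottleneck, so updates are compressed. SignSGD keeps one sign per parameter (Bernstein et al., 2018). Error feedback carries the discarded part into the next round (Karimireddy et al., 2019). Stochastic quantization removes the bias (Reisizadeh et al., 2020), and random rotations reduce the variance (Vargaftik et al., 2021).

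All these methods train first and compress second. Li et al. (2024) identify this order as their common weakness. Their method, FedBAT, evaluates the loss at binarized updates during local training, so that training can respond to the compression error. It performs well in experiments. Its convergence theorems, however, treat binarization as additional variance and show no advantage over post-training compression.

There is a reason to doubt that a large advantage exists. FL runs for many rounds, and the next round of training may repair whatever damage compression has caused. A gap within a single round therefore settles little. The question is whether learning the update reduces the *total* uplink when post-training methods may use any code and any number of rounds.

We show that it does for non-convex losses with low-rank Hessians. Our encoder applies stochastic binarization repeatedly. It lets the latent update absorb the error along flat directions of the loss and feeds back only the remainder. Our lower bound uses a loss on which post-training compression destroys the information needed for repair.

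The contributions are as follows.

- **A rate for learned updates.** For smooth losses with Lipschitz Hessians and pointwise eigenvalue bounds, we give an unbiased encoder whose cost is a log-determinant, up to a factor arbitrarily close to one and a logarithmic term (Theorem 1). It needs neither convexity nor fixed eigenvectors. The rate is essentially optimal in the worst case (Theorem 2).
- **A lower bound for any number of rounds.** On the class in the abstract, post-training protocols based on local gradient descent need $\Omega(\min\{d,r\kappa\})$ bits (Theorem 3). For suitable parameters, the separation is $O(\log^2d)$ against $\Omega(d)$.
- **The role of non-convexity.** On convex members of the same class, repair succeeds, and post-training compression needs only $O((r+\log\log\kappa)\log\kappa)$ bits (Theorem 4).

## 2. Preliminaries

FL minimizes a weighted sum $F$ of client losses. A client receives a model $w$, computes an update $m$, and sends a message that the server decodes as $\hat m$. We write $f$ for the loss as a function of the displacement from the initial model. Except in Corollary 2, all clients have the same loss. Our lower bounds therefore hold even without data heterogeneity.

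**Protocols.** The parties share a random string that is independent of $f$. The server knows this string, the public parameters and the messages it has received, but has no other access to $f$. Each message is a nonempty word of a prefix-free code that the server knows. The downlink is free. The cost is the total number of uplink bits before the server outputs a model.

**Post-training protocols.** A *run* consists of three steps.

1. The server broadcasts a point of its choice.
2. A client performs gradient descent from that point. It may choose the step sizes adaptively in $[0,1/L]$, and may stop at any time or continue to convergence.
3. The client sends a message.

The client's choices and its message may depend on everything that any client has observed. This includes the values and all derivatives of $f$ at the iterates and limit points of all runs so far. Clients have no other access to $f$. A *post-training protocol* is any sequence of runs, where parallel clients count as separate runs.

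This definition covers the post-training methods of Section 1 on top of local gradient descent. It also covers rounding against the Hessian at the trained point, and arbitrary processing at the server.

**The loss class.** Fix $L,R,\varepsilon>0$ and set $\kappa=LR^2/\varepsilon$. Let $\mathcal F$ consist of the $C^2$ functions $f:\mathbb R^d\to\mathbb R$ such that:

- $\|\nabla^2f(x)\|\le L$ and $\operatorname{rank}\nabla^2f(x)\le r$ for every $x$;
- $\nabla^2f$ is $(\kappa L/R)$-Lipschitz in operator norm;
- gradient descent from $0$ with step $1/L$ converges to a global minimizer of norm at most $R$.

A protocol *succeeds* if its output $w$ satisfies $f(w)\le\min f+\varepsilon$. One uncompressed round of FedAvg, with enough local steps, succeeds on every $f\in\mathcal F$. Any difficulty is thus caused by compression.

## 3. Methodology

### 3.1 Motivations and Objectives

Given a trained update with $\|m\|\le R$, we want a short message such that
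$$\mathbb E\hat m=m,\qquad f(\hat m)\le f(m)+\varepsilon. \tag{1}$$
We do not require $\hat m$ to be close to $m$. Large errors are acceptable along flat directions. Those directions change as the error accumulates, so the encoder must keep consulting the loss.

### 3.2 Learnable Binarization with Selective Error Feedback

We build $\hat m$ as a sum of $T$ sign vectors with a common step size $\alpha$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be public bounds on the Hessian eigenvalues, and fix $\gamma\in(0,1]$. For the integer $M$ specified in Section 4, set
$$T=M^{16},\quad T_0=M^4,\quad c_j=\frac{(1+\gamma)\lambda_jR^2}{2\varepsilon},\quad D=1+\sum_{j=1}^d\frac{c_j}{1+c_j},\quad \alpha=\frac R{\sqrt{DT}}.$$

The client maintains a latent update $x$ and a committed sum $y$. When $n$ sign vectors remain, it draws the next one with mean $p=(x-y)/(n\alpha)$. A matrix $A_n(x)$ decides how much of the resulting error the latent update absorbs.

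Let $e_0$ be a unit vector parallel to $\nabla f(x)$, chosen arbitrarily if the gradient vanishes. Let $e_1,\dots,e_{d-1}$ be an orthonormal eigenbasis of the quadratic form $\nabla^2f(x)$ restricted to $e_0^\perp$, in decreasing order of eigenvalue. Define
$$A_n(x)=\sum_{j=1}^{d-1}\frac{e_je_j^\top}{1+c_j(n-1)/T}\quad(n>T_0),\qquad A_n(x)=I\quad(n\le T_0). \tag{2}$$
Error along flat directions is absorbed. Error along the gradient and along stiff directions stays in $x-y$, where it biases the later signs.

**Algorithm 1: Binarization with selective error feedback**

1. Set $x=m$ and $y=0$.
2. For $n=T,T-1,\dots,1$:
   - Set $p=(x-y)/(n\alpha)$.
   - If $\|p\|>1/M$ or $f(x)>f(m)+(1-\gamma/8)\varepsilon$, **abort**: round each coordinate of $x$ without bias to an adjacent point of $RM^{-4}\mathbb Z$, and output the result.
   - Draw $s\in\{\pm1\}^d$ with independent coordinates and mean $p$.
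   - Set $y\leftarrow y+\alpha s$ and $x\leftarrow x+\alpha A_n(x)(s-p)$.
3. Output $y$.

### 3.3 Federated Transmission

The signs in Algorithm 1 are almost uniform. The client can therefore select them from shared random candidates and send only indices. Let $b=1+\lceil(\log_2T+5)/\gamma\rceil$. The sequence is produced in blocks.

To produce a block, the client takes a fresh sequence of uniform sign vectors from the shared string and feeds it into Algorithm 1 from the current state. It tracks the likelihood ratio $\Lambda$, which is the product of $\prod_i(1+p_is_i)$ over the steps of this block. The candidate ends as soon as $\Lambda\ge2^b$, the abort test fires, or no steps remain. Each step multiplies $\Lambda$ by less than two, so $\Lambda<2^{b+1}$. The client accepts with probability $\Lambda/2^{b+1}$. Otherwise it restores the state and tries the next candidate.

After the last block, the client sends one bit indicating whether the process aborted. If it did, the client sends the grid point. Otherwise it sends the index and length of each accepted candidate. The server adds the selected sign vectors and multiplies by $\alpha$.

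## 4. Communication Analysis

**Notations.** Let $\Omega=\{x:f(x)\le f(m)+\varepsilon\}$ and
$$\mathcal B=\frac12\sum_{j=1}^d\log_2\Big(1+\frac{\lambda_jR^2}{2\varepsilon}\Big).$$
Running time counts real arithmetic operations, symmetric eigendecompositions, and evaluations of $f$, $\nabla f$ and $\nabla^2f$.

**Assumption 1.** On $\mathbb R^d$, $\|\nabla^2f\|\le L$ and $\nabla^2f$ is $\rho$-Lipschitz. On $\Omega$, $\|\nabla f\|\le G$.

**Assumption 2.** For every $x\in\Omega$, the $j$-th largest eigenvalue of $\nabla^2f(x)$ is at most $\lambda_j$, where $L\ge\lambda_1\ge\dots\ge\lambda_d\ge0$.

Assumption 2 concerns only the low-loss region. It allows negative eigenvalues and places no condition on eigenvectors. The constants of Assumption 1 affect the message length only through $\log M$, where
$$M=\big\lceil\max\{16,\ d,\ 1/\gamma,\ GR/\varepsilon,\ LR^2/\varepsilon,\ \rho R^3/\varepsilon\}\big\rceil.$$
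All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\|m\|\le R$ and $\gamma\in(0,1]$. The scheme of Section 3 satisfies $\mathbb E\hat m=m$, and $f(\hat m)\le f(m)+\varepsilon$ with probability one. Its expected message length is at most*
$$(1+\gamma)^3\,\mathcal B+O(\gamma^{-1}\log M),$$
*and its expected running time is $M^{O(1/\gamma)}$.*

**Theorem 2.** *Let $d\ge2$ and $\lambda_1>0$. Consider the losses $f(x)=\frac12(x-m)^\top H(x-m)$, where $\|m\|=R$ and $H$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Suppose that a protocol, with any number of rounds and unrestricted client access to $f$, outputs $\hat m$ with $\mathbb Ef(\hat m)\le\varepsilon$ for all these losses. Then its worst-case expected cost is at least*
$$\frac12\sum_{j=2}^d\log_2(1+\lambda_js)-1,\qquad s=\frac{R^2}{2\varepsilon}-\frac1{\lambda_1}.$$
*If the protocol is unbiased, the bound holds with $s=R^2/2\varepsilon$.*

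**Remark 1.** Suppose that the message depends on $f$ only through $m$. Averaging over rotations that fix $m$ replaces $\lambda_2,\dots,\lambda_d$ by their mean $\bar\lambda$. Theorem 2 then gives the lower bound $\frac{d-1}2\log_2(1+\bar\lambda s)-1$. A loss-blind message pays for the logarithm of the mean, while a learned message pays for the mean of the logarithms.

Remark 1 leaves open the use of Hessians and of repair in later rounds. Our main lower bound covers both.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $C\ln d\le r\le d/C$ and $\kappa\ge C$. If a post-training protocol succeeds with probability at least $1/2$ on every $f\in\mathcal F$, then its expected cost on some $f\in\mathcal F$ is at least*
$$c\,\min\{d,\ r\kappa\}.$$

**Corollary 1.** *Under the conditions of Theorem 3, one learned update succeeds with probability one on every $f\in\mathcal F$, at expected cost $O(r\log\kappa)$. For $r=\lceil C\ln d\rceil$, $\kappa=d$ and large $d$, this cost is $O(\log^2d)$, whereas post-training protocols need $\Omega(d)$ bits.*

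**Remark 2.** The term $r\kappa$ is tight. Let $m$ be the minimizer and $g$ a standard Gaussian vector. Since $\operatorname{tr}\nabla^2f\le rL$, the heat equation gives $\mathbb Ef(m+\sigma g)\le f(m)+\sigma^2rL/2$. For $\sigma^2=\varepsilon/(rL)$, the point $m+\sigma g$ succeeds with probability at least $1/2$. Its law has relative entropy at most $r\kappa/2$ from $N(0,\sigma^2I)$, so it can be sent in $O(r\kappa)$ expected bits (Li and El Gamal, 2018). Hence, when $r\kappa\le d$, extra rounds, error feedback and Hessians along the trajectories together save at most a constant factor in the worst case.

**Theorem 4.** *Let $r\ge1$ and $\kappa\ge16$. Some post-training protocol succeeds with probability at least $3/4$ on every convex $f\in\mathcal F$, at cost $O((r+\log\log\kappa)\log\kappa)$.*

Table 1 collects these results.

| Protocol | Losses | Total uplink bits |
|---|---|---|
| Learned, one round | all of $\mathcal F$ | $O(r\log\kappa)$ |
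| Any, with expected error at most $\varepsilon$ | quadratics in $\mathcal F$ | $\Omega(r\log\kappa)$ |
| Post-training, $O(\log\kappa)$ rounds | convex members of $\mathcal F$ | $O((r+\log\log\kappa)\log\kappa)$ |
| Post-training, any number of rounds | all of $\mathcal F$ | $\Omega(\min\{d,r\kappa\})$ |

*Table 1. Worst-case expected costs under the conditions of Theorem 3.*

Unbiasedness also lets errors average out across clients, provided each client can bound the curvature of the global loss.

**Corollary 2.** *Suppose that client $k$ has an update with $\|m_k\|\le R$ and a private matrix $H_k\succeq0$, with eigenvalues bounded by $(\lambda_j)$, such that $\nabla^2F\preceq H_k$ everywhere. Let the clients independently apply Theorem 1 to $\frac12(x-m_k)^\top H_k(x-m_k)$. Then, for any aggregation weights $\pi_k$,*
$$\mathbb EF\Big(w+\sum_k\pi_k\hat m_k\Big)\le F\Big(w+\sum_k\pi_km_k\Big)+\varepsilon\sum_k\pi_k^2.$$

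## 5. Related Work

### 5.1 Communication-Efficient Federated Learning

Safaryan et al. (2022) show that an unbiased fixed-length compressor with relative variance $\omega$ needs $\frac d2\log_2(1+1/\omega)$ bits. This is $\mathcal B$ when all $\lambda_j$ are equal. CORE (Yue et al., 2023) sketches gradients using shared randomness. Its costs depend on the Hessian trace, or on $\sum_j\sqrt{\lambda_j}$ for accelerated linear regression. Theorem 3 shows that a linear dependence on the trace bound $rL$ cannot be avoided on $\mathcal F$ by any post-training protocol, as long as $r\kappa\le d$.

Sending a sample by indexing shared candidates is known as channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). Havasi et al. (2019) apply it to network weights and Isik et al. (2024) to FL. Flamich et al. (2020) and Theis et al. (2022) split it into stages of small relative entropy. Section 3.3 is a stopping-time version of that idea.

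### 5.2 Binarization and Loss-Aware Quantization

The latent update and the stochastic binarization in Algorithm 1 follow BinaryConnect (Courbariaux et al., 2015) and FedBAT. GPTQ (Frantar et al., 2023) rounds against a fixed quadratic model, and the analysis of DiscQuant (Chee et al., 2025) uses fixed sample gradients. Walking along flat directions comes from discrepancy theory (Lovett and Meka, 2015; Larsen, 2019). Li, Ma and Cui (2026) give an example in which rounding against a Hessian proxy leaves the low-loss basin. Theorem 3 establishes a related failure for every code and any number of rounds.

The closest predecessor of Theorem 1 is Harbuzova et al. (2026), who build on Martinian et al. (2008). For quadratic distortion, they obtain the log-determinant rate with a decoder that does not know the matrix, by searching an exponentially large codebook. The same expression appears as the Occam factor in the Laplace approximation (MacKay, 1992). Theorem 1 attains it for non-convex losses, without a quadratic approximation and in polynomial time.

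Our entropy computation is a discrete form of the drift formulas of Lehec (2013) and Eldan and Mikulincer (2020). The lower bound borrows hidden random subspaces from oracle complexity (Woodworth and Srebro, 2016; Carmon et al., 2020). Those works limit the number of gradient evaluations, whereas we limit only the uplink.

## 6. Conclusion

On non-convex losses with low-rank Hessians, consulting the loss during compression can reduce the total uplink from linear in $\kappa$ to logarithmic. Additional rounds of post-training compression cannot close this gap.

The results have three limitations. First, the lower bound concerns gradient descent started at broadcast models. It does not cover momentum, injected noise or private starting points. Second, we prove the advantage for our encoder and not for FedBAT's straight-through rule. Our encoder uses Hessians, has a running time of high polynomial degree, and has not been tested experimentally. Third, Theorem 1 protects the loss that the client can evaluate. Our guarantee for averaging heterogeneous updates needs the extra assumption of Corollary 2.

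## References

- Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bernstein, Wang, Azizzadenesheli, Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Chee et al. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
- Courbariaux, Bengio, David. BinaryConnect. NeurIPS, 2015.
- Dasgupta, Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- Eldan, Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probab. Theory Relat. Fields*, 2020.
- Flamich, Havasi, Hernández-Lobato. Compressing images by encoding their latent representations with relative entropy coding. NeurIPS, 2020.
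- Frantar, Ashkboos, Hoefler, Alistarh. GPTQ. ICLR, 2023.
- Harbuzova, Ordentlich, Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
- Harsha, Jain, McAllester, Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- Havasi, Peharz, Hernández-Lobato. Minimal random code learning. ICLR, 2019.
- Isik et al. Adaptive compression in federated learning via side information. AISTATS, 2024.
- Karimireddy, Rebjock, Stich, Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. STACS, 2019.
- Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.
- C. T. Li, El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
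- H. Li, Ma, Cui. Understanding quantization-aware training: Gradients at quantized weights bias to the low-loss basin. arXiv:2606.09012, 2026.
- S. Li et al. FedBAT: Communication-efficient federated learning via learnable binarization. ICML, 2024.
- Lovett, Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- MacKay. Bayesian interpolation. *Neural Computation*, 1992.
- Martinian, Wornell, Zamir. Source coding with distortion side information. *IEEE Trans. Inf. Theory*, 2008.
- McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Reisizadeh et al. FedPAQ. AISTATS, 2020.
- Rockafellar. *Convex Analysis*. Princeton, 1970.
- Safaryan, Shulgin, Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.
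- Theis, Salimans, Hoffman, Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- Vargaftik et al. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

## Appendix A. Proof of Theorem 1

### A.1 Additional Notation

Rescale so that $R=\varepsilon=1$. Then $d,1/\gamma,G,L,\rho$ and all $c_j$ are at most $M$. Also $1\le D\le2M$ and $M^{-5/2}\le\gamma/64$.

Let $p_n$ and $s_n$ be the mean and the sign vector at step $n$, and put $\xi_n=s_n-p_n$. Given the past, $\xi_n$ has mean zero and covariance at most $I$. Moreover $\|\xi_n\|\le2\sqrt d$. After step $n$, the residual $x-y$ equals $(n-1)\alpha p_n-\alpha(I-A_n)\xi_n$. Hence
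$$p_{n-1}=p_n-\frac{(I-A_n)\xi_n}{n-1}\qquad(n\ge2), \tag{3}$$
and $x=y$ after step $1$. After an abort we keep $x$ and $p$ constant, so both are martingales.

Each step moves $x$ by at most $\delta=2M^{-15/2}$. By Assumption 1,
$$|f(x+h)-f(x)|\le2M\|h\|\qquad(x\in\Omega,\ \|h\|\le1). \tag{4}$$
Let $\mathcal K$ be the expected sum of $\sum_i\log_2(1+p_{n,i}s_{n,i})$ over all executed steps of Algorithm 1.

### A.2 Key Lemmas

**Lemma 1** (Correctness). *The output of Algorithm 1 satisfies (1), and the inequality holds surely.*

**Lemma 2** (Information in the signs). $\mathcal K\le(1+\gamma)^2\mathcal B+O(\log M)$.

**Lemma 3** (Aborts are rare). *Algorithm 1 aborts with probability at most $5/M$.*

**Lemma 4** (Block coding). *The procedure of Section 3.3 reproduces the law of Algorithm 1 exactly. The block descriptions have expected total length at most $(1+\gamma)(\mathcal K+b)$.*

### A.3 Completing the Proof of Theorem 1

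Lemmas 1 and 4 give (1). Since $\|x\|\le1+T\delta$ throughout, a grid point takes $O(d\log M)$ bits. By Lemma 3, aborts contribute $O(\log M)$ bits in expectation. Lemmas 2 and 4 bound the rest by $(1+\gamma)^3\mathcal B+O(\gamma^{-1}\log M)$.

There are at most $T$ blocks. Each tries $2^{b+1}$ candidates in expectation, and each candidate has at most $T$ steps. The expected running time is therefore $M^{O(1/\gamma)}$. ∎

### A.4 Deferred Proofs of Key Lemmas

***Proof of Lemma 1.*** The latent update is a bounded martingale starting at $m$. The output is its final value or an unbiased rounding of that value, so it has mean $m$.

The abort test does not fire initially. Before the last executed step, $f(x)\le f(m)+1-\gamma/8$. By (4), that step adds at most $2M\delta$, so $x$ remains in $\Omega$. Rounding moves $x$ by at most $M^{-7/2}$ and adds at most $2M^{-5/2}$. The total increase is at most $3M^{-5/2}\le\gamma/8$. ∎

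***Proof of Lemma 2.*** For a sign $s$ with mean $p$,
$$\mathbb E\ln(1+ps)=\sum_{i\ge1}\frac{p^{2i}}{2i(2i-1)}\le\frac{p^2}2(1+p^2).$$
Executed steps have $\|p_n\|^2\le M^{-2}\le\gamma$. Therefore
$$\mathcal K\ln2\le\frac{1+\gamma}2\sum_{n=1}^T\mathbb E\|p_n\|^2. \tag{5}$$

For $k=n-1\ge T_0$, equation (2) gives
$$\|I-A_n\|_F^2\le\Phi(k):=1+\sum_{j=1}^d\Big(\frac{c_jk/T}{1+c_jk/T}\Big)^2,$$
whatever the eigenvectors are. The martingale increment in (3) has second moment at most $\Phi(k)/k^2$, and it enters $k$ terms of (5). Since $\|p_T\|^2\le D/T$, orthogonality of the increments yields
$$\sum_n\mathbb E\|p_n\|^2\le D+\sum_{k=T_0}^{T-1}\frac{\Phi(k)}k\le D+\ln T+\sum_j\frac1T\sum_{k=1}^{T-1}\phi_j(k/T),$$
where $\phi_j(u)=c_j^2u/(1+c_ju)^2$.

The function $\phi_j$ is unimodal and at most $c_j/4$. Its Riemann sum thus exceeds its integral by at most $c_j/T$. The integral is
$$\int_0^1\phi_j(u)\,du=\ln(1+c_j)-\frac{c_j}{1+c_j}.$$
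The subtracted terms cancel against $D$, and we obtain
$$\sum_n\mathbb E\|p_n\|^2\le\sum_j\ln(1+c_j)+\ln T+2.$$
Finally, $\ln(1+c_j)\le(1+\gamma)\ln(1+\lambda_j/2)$. Substituting into (5) proves the lemma. ∎

***Proof of Lemma 3.*** By (3) and $\|I-A_n\|_F^2\le d$, the final value of $p$ satisfies
$$\mathbb E\|p\|^2\le\frac DT+\sum_{k\ge T_0}\frac d{k^2}\le\frac4{M^3}.$$
By Markov's inequality, the test on $p$ fires with probability at most $4/M$.

Now consider an executed step with $n>T_0$. It starts in $\Omega$ and moves orthogonally to the gradient. By Cauchy interlacing and Assumption 2, the eigenvalue belonging to $e_j$ is at most $\lambda_j$. Taylor's theorem bounds the loss increase by $Z_n+M\delta^3/6$, where
$$Z_n=\frac{\alpha^2}2\sum_{j=1}^{d-1}\frac{\lambda_j\langle e_j,\xi_n\rangle^2}{(1+c_j(n-1)/T)^2}\in\Big[0,\frac{2M^2}T\Big].$$
Set $Z_n=0$ for all other steps. Each of the last $T_0$ steps adds at most $2M\delta$ by (4). Thus, at every time,
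$$f(x)-f(m)\le\sum_nZ_n+\frac{TM\delta^3}6+2T_0M\delta\le\sum_nZ_n+\frac\gamma8.$$

The conditional means of the $Z_n$ sum to at most
$$\frac1{2D}\sum_j\lambda_j\int_0^1\frac{du}{(1+c_ju)^2}=\frac1{(1+\gamma)D}\sum_j\frac{c_j}{1+c_j}\le1-\frac\gamma2.$$
The sum of the conditionally centered variables has variance at most $4M^4/T$. By Chebyshev's inequality, $\sum_nZ_n>1-\gamma/4$ has probability at most $64M^{-10}\le1/M$. Outside this event the test on $f$ never fires. ∎

***Proof of Lemma 4.*** One step multiplies $\Lambda$ by at most $e^{\|p\|_1}\le e^{\sqrt d/M}<2$. A candidate ends at a bounded stopping time. Hence $\Lambda$ is the density of the block's law under Algorithm 1 relative to its law under uniform signs. Rejection sampling therefore produces the correct conditional law of each block.

The accepted index is geometric with mean $2^{b+1}$. Number the candidates from zero, and send the index modulo $2^{b+1}$ in binary and the quotient in unary. Together with the block length, this takes at most $b+\log_2T+4\le(1+\gamma)(b-1)$ expected bits, conditionally on the earlier blocks.

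Let $J$ be the number of blocks. Every block except possibly the last has $\log_2\Lambda\ge b$. For each accepted block, the conditional mean of the negative part of $\log_2\Lambda$ is at most $\max_{0<u\le1}u\log_2(1/u)<1$. Summing over blocks gives
$$\mathcal K\ge b(\mathbb EJ-1)-\mathbb EJ.$$
So $\mathbb EJ\le(\mathcal K+b)/(b-1)$, and the claim follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 Additional Notation

Assume $\lambda_2>0$, since otherwise the claim is trivial. Information is measured in nats. Put $\Psi(s)=\sum_{j\ge2}\ln(1+\lambda_js)$.

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$, and set $a=\mathbb E\chi/\sqrt d$ and $R'=aR$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi\le1$, so $1-1/d\le a^2\le1$.

### B.2 Key Lemma

**Lemma 5.** *Let $V$ be a random vector on the sphere of radius $\sqrt{d\tau}$, and let $K$ be the relative entropy of its law from the uniform law on that sphere. For $\theta>0$, $s=\tau/\theta$ and $\nu=a\,\mathbb EV_1$,*
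$$2\theta K+\sum_{j\ge2}\lambda_j\mathbb EV_j^2\ge\theta\Psi(s)+\frac{\nu^2}s,$$
*where $0/0=0$.*

### B.3 Completing the Proof of Theorem 2

Let $O$ be a Haar orthogonal matrix. Take $H=O\operatorname{diag}(\lambda_j)O^\top$, and let $m$ be $R$ times the first column of $O$. Let $B$ be the worst-case expected cost. Given the shared string, the output is a function of a prefix-free transcript. Therefore $\mathcal I:=I(O;\hat m)\le B\ln2$.

Put $V=O^\top\hat m$ and $\tau=\|V\|^2/d$. If $O$ and $\hat m$ were independent, $V$ would be uniform on its sphere given $\tau$. By data processing, $\mathcal I\ge\mathbb EK$, where $K$ now refers to the law of $V$ given $\tau$. Define $s$ and $\nu$ conditionally in the same way. The loss guarantee and Jensen's inequality give
$$2\varepsilon\ge\lambda_1\mathbb E(\nu-R')^2+\sum_{j\ge2}\lambda_j\mathbb EV_j^2.$$
Lemma 5 now implies, for every $\theta>0$,
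$$2\theta\mathcal I+2\varepsilon\ge\mathbb E\Big[\theta\Psi(s)+\frac{\nu^2}s+\lambda_1(\nu-R')^2\Big]. \tag{6}$$

Substitute $z=s/(1+\lambda_1s)\in[0,1/\lambda_1)$. Then $\Psi(s)$ becomes
$$\psi(z)=\sum_{j\ge2}\big[\ln(1-(\lambda_1-\lambda_j)z)-\ln(1-\lambda_1z)\big].$$
This function is strictly increasing and convex, because $u/(1-uz)$ increases with $u\in[0,\lambda_1]$. The bracket in (6) equals
$$\theta\psi(z)+\nu^2/z-2\lambda_1R'\nu+\lambda_1R'^2,$$
which is jointly convex in $(z,\nu)$. Apply Jensen's inequality. In the unbiased case $\mathbb E\nu=R'$, and in general we minimize over $\mathbb E\nu$. This gives
$$2\theta\mathcal I+2\varepsilon\ge\inf_z\,[\theta\psi(z)+\Delta(z)],$$
where $\Delta(z)=R'^2(1/z-\lambda_1)$ in the unbiased case and $\Delta(z)=\lambda_1R'^2(1-\lambda_1z)$ in general. Both functions are convex and strictly decreasing.

Let $s_*=R'^2/2\varepsilon$ in the unbiased case and $s_*=R'^2/2\varepsilon-1/\lambda_1$ in general. We claim that $2\mathcal I\ge\Psi(s_*)$. This is trivial if $s_*\le0$. Otherwise the corresponding $z_*$ satisfies $\Delta(z_*)=2\varepsilon$. For $\theta=-\Delta'(z_*)/\psi'(z_*)$, the infimum is attained at $z_*$, which proves the claim.

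Replacing $R'$ by $R$ multiplies each $1+\lambda_js_*$ by at most $a^{-2}\le d/(d-1)$. It therefore increases $\Psi(s_*)$ by at most one. Dividing by $2\ln2$ completes the proof. ∎

### B.4 Deferred Proof of the Key Lemma

***Proof of Lemma 5.*** We may assume $\tau>0$ and $K<\infty$. Let $\tilde V=V\chi/\sqrt d$, with $\chi$ independent of $V$. This operation maps the uniform law to $N(0,\tau I)$ and preserves second moments.

Put $v_1=\mathbb EV_1^2-\nu^2$ and $v_j=\mathbb EV_j^2$ for $j\ge2$. Then $\operatorname{Var}\tilde V_j\le v_j$ and $\sum_jv_j=d\tau-\nu^2$. Data processing and the Gaussian maximum-entropy bound give
$$2K\ge d\ln(2\pi e\tau)-2h(\tilde V)\ge\sum_j\ln(\tau/v_j).$$
For every $u\ge0$, the inequality $-\ln t\ge1-t$ gives
$$\ln(\tau/v_j)\ge\ln(1+u)+1-(1+u)v_j/\tau.$$
Take $u=0$ for $j=1$ and $u=\lambda_js$ for $j\ge2$. Summing and multiplying by $\theta$ proves the lemma. ∎

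## Appendix C. Proof of Theorem 3

The hard loss has a long slope, a series of narrow gates, and a well with a flat bottom. A cheap way into the well requires knowledge of its orientation, which only its wall reveals. We show that no run reaches the wall. Broadcast points of small norm stay over the flat bottom, points of large norm miss the well, and points of intermediate norm are stopped at a gate.

### C.1 Additional Notation

Fix three $C^\infty$ functions on $\mathbb R$:

- $h$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- $\beta$ is nonnegative, compactly supported in $(0,1)$, and has $\beta'(1/2)=1$;
- $g$ is nondecreasing and constant on $(-\infty,-1]$ and on $[5,\infty)$, with $g'>0$ on $[0,5)$ and $g'=1$ on $[1,2]$.

Let $L_0\ge1$ be the absolute constant from the proof of Lemma 6. Set
$$k=r-1,\qquad n=\Big\lfloor\min\Big\{\frac\kappa{50L_0},\frac d{4k}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac{nk}{32}\Big\rfloor.$$
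For large enough $C$, we have $n\ge16$, $k\ge11\ln(16d)$ and $B=\Omega(\min\{d,r\kappa\})$.

Draw a uniformly random orthonormal frame $(v,U_1,\dots,U_n,W)$, where $v$ is one column and each other block has $k$ columns. Write $t=\langle v,x\rangle$, $y_i=U_i^\top x$ and $z=W^\top x$. Define
$$f_{\rm out}(x)=-n\,g(t/n)+\sum_{i=1}^n\beta(t-n-i+1)\,h(\|y_i\|^2-1),$$
$$f_0(x)=f_{\rm out}(x)-n\,h(t/n-2)\,\big[1-h(\|z\|^2/n-1)\big],$$
and $f_{\rm in}(x)=f_{\rm out}(x)-n\,h(t/n-2)$. Neither $f_{\rm in}$ nor $f_{\rm out}$ depends on $W$.

The hard loss is $f(x)=(2\varepsilon/n)f_0(5nx/R)$. We work in the coordinates of $f_0$. For a point $w$, let $q(w)=k\|w\|^2/(nd)$. Call $w$ *small* if $q(w)\le1/4$, *large* if $q(w)\ge8$, and *medium* otherwise. Let $w_\perp$ be its component orthogonal to $v,U_1,\dots,U_n$. This component lies in a space of dimension $d'=d-1-nk\ge d/2$.

We use two standard facts.

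- **(P1)** Let $Y$ be the squared norm of the projection of a fixed nonzero vector onto a uniformly random $j$-dimensional subspace. Each of the events $Y\le\mathbb EY/2$ and $Y\ge2\mathbb EY$ has probability at most $e^{-j/11}$ (Dasgupta and Gupta, 2003, Lemma 2.2).
- **(P2)** For a uniform unit vector $v\in\mathbb R^d$, a fixed $w\ne0$ and $u\ge0$, we have $\Pr(\langle v,w\rangle>u)\le\exp(-du^2/(2\|w\|^2))$ (Ball, 1997, Lemma 2.2).

### C.2 Key Lemmas

**Lemma 6** (The instance). *The loss $f$ belongs to $\mathcal F$. Steps of size at most $1/L$ on $f$ correspond to steps of size at most $1/L_0$ on the $L_0$-smooth function $f_0$. An output with $t\le2n$ or $\|z\|^2\ge2n$ does not succeed.*

**Lemma 7** (What a run sees). *Consider a run on $f_0$ starting at $w$. In a neighborhood of every iterate and limit point:*

1. *$f_0=f_{\rm in}$ if $\|W^\top w\|^2<n$;*
2. *$f_0=f_{\rm out}$ if $\|W^\top w\|^2>2n$;*
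3. *$f_0=f_{\rm out}$ if $\langle v,w\rangle\le n$ and $\|U_i^\top w\|^2>2$ for some $i$.*

**Lemma 8** (Points with short descriptions). *Let $\mathcal C$ be a fixed set of at most $2^{B+1}$ points. With probability at least $15/16$ over $(v,U_1,\dots,U_n)$, every $w\in\mathcal C$ satisfies the following:*

1. *if $w$ is not large, then $\langle v,w\rangle\le n$;*
2. *if $w$ is medium, then $\|U_i^\top w\|^2>2$ for some $i$;*
3. *if $w$ is large, then $k\|w_\perp\|^2/d'\ge4n$.*

### C.3 Completing the Proof of Theorem 3

Fix all randomness of the protocol, and stop it if it exceeds $B$ bits. The uplink received so far determines the server's next broadcast point or its output. All such points therefore lie in a set $\mathcal C$ of size at most $2^{B+1}$ that does not depend on the frame. Fix $(v,U_1,\dots,U_n)$ for which Lemma 8 holds.

Define an *ideal execution* by answering runs from small points with $f_{\rm in}$ and all other runs with $f_{\rm out}$. Stop it if it exceeds $B$ bits or if the protocol is undefined on these answers. This execution does not depend on $W$. Every run costs at least one bit, so it involves at most $B+1\le d$ broadcast or output points.

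The columns of $W$ span a uniformly random $k$-dimensional subspace of the remaining $d'$ dimensions. Hence $\mathbb E\|W^\top w\|^2=k\|w_\perp\|^2/d'$. This is at most $n/2$ for small points, and at least $4n$ for large points of $\mathcal C$. By (P1) and a union bound, with probability at least $1-de^{-k/11}\ge15/16$:

- every small point of the ideal execution has $\|W^\top w\|^2<n$;
- every large point of the ideal execution has $\|W^\top w\|^2>2n$.

On this event, the real and ideal executions coincide, by induction over runs. Parts 1 and 2 of Lemma 7 handle small and large starting points. Part 3, together with Lemma 8, handles medium ones.

If an output is produced, it is either not large, so that $t\le n$, or large, so that $\|z\|^2>2n$. By Lemma 6 it fails in both cases.

Thus, over the random frame and the protocol's randomness, the probability of succeeding within $B$ bits is at most $1/8$. A protocol that succeeds with probability at least $1/2$ must exceed $B$ bits with probability at least $3/8$. For some frame, its expected cost is then at least $3B/8$. ∎

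### C.4 Deferred Proofs of Key Lemmas

***Proof of Lemma 6.*** The $n$ gate terms and the well term have disjoint supports in $t$. Near any point, $f_0$ depends on $t$ and at most one block of $k$ coordinates. Its Hessian thus has rank at most $k+1=r$.

The first three derivatives of $y\mapsto h(\|y\|^2-1)$ have operator norms bounded independently of the dimension, since they vanish for $\|y\|^2\ge2$. The slope and well terms are $n$ times functions of $(t/n,z/\sqrt n)$ with such bounded derivatives. Hence the second and third derivatives of $f_0$ are bounded by an absolute constant $L_0$.

After rescaling, $\|\nabla^2f\|\le50L_0n\varepsilon/R^2\le L$. The Hessian has Lipschitz constant at most $5nL/R\le\kappa L/R$. A step $\eta\le1/L$ on $f$ becomes a step $50n\varepsilon\eta/R^2\le1/L_0$ on $f_0$.

On the line $\mathbb Rv$, the gradient of $f_0$ is $-[g'(t/n)+h'(t/n-2)]v$. The bracket is positive on $[0,5n)$ and zero at $5n$. By smoothness, an allowed step cannot pass this zero. Gradient descent from $0$ with constant step therefore converges to $5nv$, which has norm $R$ after rescaling. The value there is $-ng(5)-n$, the global minimum of $f_0$.

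If $t\le2n$ or $\|z\|^2\ge2n$, the well term vanishes and $f_0\ge-ng(5)$. After rescaling, the excess loss is at least $2\varepsilon$. ∎

***Proof of Lemma 7.*** On the open sets $\{\|z\|^2<n\}$ and $\{\|z\|^2>2n\}$, the function $f_0$ equals $f_{\rm in}$ and $f_{\rm out}$ respectively. Its gradient there has no $W$ component, so $z$ stays constant during the run. This proves parts 1 and 2.

In part 3, the coordinate $y_i$ stays constant for the same reason. Let $t_i=n+i-1/2$. At any point with $t=t_i$ and $\|y_i\|^2>2$,
$$\partial_tf_0=-g'(t_i/n)+\beta'(1/2)=0.$$
At an iterate with $t\le t_i$, smoothness along $v$ therefore gives $-\partial_tf_0\le L_0(t_i-t)$. A step of size at most $1/L_0$ preserves $t\le t_i$. The run starts with $t\le n$, so it stays in $\{t\le t_i\}$. Since $t_i<2n$, the well term vanishes in a neighborhood of this set. ∎

***Proof of Lemma 8.*** Fix $w\in\mathcal C$.

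If $w$ is not large, then $\|w\|^2<8nd/k$. By (P2), part 1 fails with probability at most $e^{-nk/16}$.

If $w$ is medium, then $\sum_i\|U_i^\top w\|^2$ has mean $q(w)n^2>n^2/4\ge4n$. By (P1), the sum exceeds $2n$ except with probability $e^{-nk/11}$. In that case some summand exceeds $2$.

If $w$ is large, then $k\|w_\perp\|^2/d'$ has mean $q(w)n\ge8n$. By (P1), part 3 fails with probability at most $e^{-d'/11}\le e^{-nk/11}$.

The total failure probability is at most $3\cdot2^{B+1}e^{-nk/16}\le6e^{-nk/25}\le1/16$. ∎

## Appendix D. Proofs of Theorem 4 and the Corollaries

### D.1 Key Lemma

**Lemma 9.** *Every convex $f\in\mathcal F$ is invariant under translations by $E^\perp$, for some subspace $E$ of dimension at most $r$.*

### D.2 Completing the Proof of Theorem 4

Let $X^*$ be the set of minimizers. By Lemma 9, $X^*=X^*+E^\perp$. Put $w_0=0$, $R_t=2^{-t}R$ and $N=\lceil\frac12\log_2\kappa\rceil$. We maintain $\operatorname{dist}(w_t,X^*)\le R_t$ for $N$ rounds.

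In round $t$, the client runs gradient descent from $w_t$ to convergence with step $1/L$, obtaining $w_t+m\in X^*$. On a smooth convex function, these steps never increase the distance to any minimizer. Hence $\|m\|\le2R_t$.

Let $g_1,\dots,g_Q$ be fresh shared standard Gaussian vectors. For each $i$, the client independently sends a sign $s_i$ with conditional mean $\operatorname{sign}\langle g_i,m\rangle\cdot\min\{1,\|m\|/2R_t\}$. The server sets $w_{t+1}=w_t+\hat m$, where
$$\hat m=\frac{\sqrt{2\pi}\,R_t}Q\sum_{i=1}^Qs_ig_i.$$
When $\|m\|\le2R_t$, we have $\mathbb E\hat m=m$.

For a unit vector $e$, the variables $\langle s_ig_i,e\rangle$ are independent and have the absolute value of a standard Gaussian. The sub-Gaussian tail bound and a $\frac12$-net of the unit sphere of $E$, of size at most $5^r$, give
$$\operatorname{dist}(w_{t+1},X^*)\le\|P_E(\hat m-m)\|\le C'R_t\sqrt{\frac{r+\ln(4N)}Q}$$
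with probability at least $1-1/(4N)$, where $C'$ is an absolute constant. Choose $Q=\lceil4C'^2(r+\ln(4N))\rceil$, so that the right side is at most $R_{t+1}$.

With probability at least $3/4$, this holds in all $N$ rounds. Then $f(w_N)-\min f\le LR_N^2/2\le\varepsilon$. The cost is $NQ$ bits. ∎

### D.3 Deferred Proof of the Key Lemma

***Proof of Lemma 9.*** Let $E$ be the span of all gradients of $f$. Then $f$ is invariant along $E^\perp$. The range of $\nabla f$ contains $0$, so its affine hull is $E$.

Let $f^*$ be the convex conjugate of $f$. The range of $\nabla f$ contains the relative interior of $\operatorname{dom}f^*$ and is contained in $\operatorname{dom}f^*$ (Rockafellar, 1970, Theorems 23.4 and 23.5). It therefore has nonempty interior in $E$. By Sard's theorem, the $C^1$ map $\nabla f:E\to E$ has a nonsingular derivative at some point. Hence $\dim E\le r$. ∎

### D.4 Proofs of the Corollaries

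***Proof of Corollary 1.*** Let $m$ be the minimizer found by local training from $0$. Assumption 2 holds with $\lambda_j=L$ for $j\le r$ and $\lambda_j=0$ otherwise. Since $\|\nabla f\|^2\le2L(f-\min f)$, Assumption 1 holds with $G=\sqrt{2L\varepsilon}$ and $\rho=\kappa L/R$.

Take $\gamma=1$, so that $M=O(d+\kappa^2)$. Theorem 1 gives expected cost $O(r\log\kappa+\log d)=O(r\log\kappa)$. The lower bound is Theorem 3. ∎

***Proof of Corollary 2.*** Let $e_k=\hat m_k-m_k$. These errors are independent, have mean zero, and satisfy $\frac12e_k^\top H_ke_k\le\varepsilon$. For every fixed point $u$,
$$\mathbb EF(u+\pi_ke_k)\le F(u)+\pi_k\langle\nabla F(u),\mathbb Ee_k\rangle+\frac{\pi_k^2}2\,\mathbb E\,e_k^\top H_ke_k\le F(u)+\pi_k^2\varepsilon.$$
Apply this inequality to one client at a time, conditioning on the others. ∎
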